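# Blind Identification of a Bounded Measurable Diffusion Coefficient under Unknown Stationary Random Sources

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the identification of the scalar coefficient $a$ in $-\nabla\cdot(a\nabla u)=f$ from exact interior observations of $u$, when the random source $f$ is not observed and its law is unknown. The coefficient is only assumed to be measurable, bounded, and bounded away from zero. For the Dirichlet problem with a second-order stationary source that is not quasi-analytic, we prove that the covariance of $u$ determines $a$ up to a constant factor. For a quasi-analytic source whose spectrum is unbounded or has positive measure, it determines $a$ once $a$ is known on one ball. In the first case, the coefficient is a limit of solutions of convex problems that do not involve the source. A projected stochastic approximation scheme converges to it almost surely, given fourth moments, a bound on the contrast, and a weak upper bound on the smoothness of $f$. Finally, for centered stationary Gaussian sources in dimension $d$ whose spectral density decays like $|\xi|^{2-d-2s}$, $s>0$, we show that $\binom{d+\lfloor s\rfloor+1}{d}$ independent samples almost surely determine $a$ up to a constant factor, even if their boundary values are unknown.

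**2010 Mathematics Subject Classification** 35R30, 35R60, 60G60, 62L20

## 1 Introduction

Throughout, $D\subset\mathbb R^d$ is a bounded connected open set, and all random variables are defined on a probability space $(\Omega,\mathscr F,\mathbb P)$. We denote by $L^\infty_+(D)$ the set of bounded measurable functions with a positive lower bound. For $a\in L^\infty_+(D)$ and a random source $f$, consider

$$L_au:=-\nabla\cdot(a(x)\nabla u(\omega,x))=f(\omega,x)\quad\text{in }D,\tag{1a}$$

$$u(\omega,x)=0\quad\text{on }\partial D.\tag{1b}$$

Hawks, Jadamba, Khan, Sama, and Yang [13] identify $a$ from samples of the pair $(f,u)$. They apply stochastic approximation to regularized misfit functionals, among them the convex modified output least-squares (MOLS) and equation error (EE) functionals. In the groundwater model that motivates (1), however, the head $u$ is measured while the recharge $f$ is itself uncertain. Joint estimates of $a$ and $f$ then depend strongly on the assumed prior [11].

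The derivative of the MOLS functional [13, Theorem 4] suggests that less information may suffice. With $z$ denoting the data, it can be written as $\frac12(\mathbb E|\nabla z|^2-\mathbb E|\nabla u(a)|^2)$. It uses the law of the source, but not which source produced which observation. The objective of this work is to dispense with the law as well.

Some assumption on $f$ is necessary, since any coefficient $b$ explains the data with the source $L_bu$. Also, $a$ and $f$ can always be multiplied by a common constant. We show that spatial stationarity of the source is enough to leave only this constant undetermined, in the following three senses. In all of them, $a\in L^\infty_+(D)$ is arbitrary.

1. If $f$ is second-order stationary and not quasi-analytic, the covariance of $u$ determines $a$ up to a constant (Theorem 1). This covers all Matérn covariances and all nonzero compactly supported covariances, with no Gaussian assumption. Quasi-analytic sources whose spectrum is unbounded or has positive measure, such as those with a squared exponential covariance, are covered if $a$ is known on one ball.
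2. If $f$ is not quasi-analytic, minimizers of explicit convex functionals converge to the normalized coefficient (Theorem 2). Under a fourth moment condition, so do the iterates of a projected stochastic approximation scheme, almost surely (Theorem 3). The method needs a bound on the contrast of $a$ and a weak upper bound on the smoothness of $f$. It solves no PDE and has no Tikhonov term.
3. If $f$ is centered and Gaussian, with a spectral density of power-law decay, finitely many samples of $u$ determine $a$ up to a constant, almost surely (Theorem 4). The reconstruction is explicit and local, and it ignores the boundary values. For a planar Matérn source of smoothness less than one, six samples suffice.

We briefly review related work. When the source is known, Bonito, Cohen, DeVore, Petrova, and Welper [7] proved Hölder stability for coefficients with Sobolev regularity, and Bal and Uhlmann [4] reconstructed regular coefficients from several solutions. Alberti, Sanna, and Santacesaria [1] showed that, in several inverse problems, one observed random input identifies a finite-dimensional class of coefficients.

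For unobserved sources, Bolin and Kirchner [6] characterized the equivalence of the Gaussian measures generated by white noise and elliptic operators with smooth coefficients. Altmeyer and Reiß [2] estimated a regular diffusivity from the dynamics of a heat equation with noise that is white in time. Passive imaging for waves has been studied with white noise [14] and with sources whose covariance has a classical symbol [18]. In statistics, Clerc and Mallat [9] and Anderes and Chatterjee [3] used stationarity to recover a smooth deformation of an unknown process from its fine-scale behavior. We use the same principle. We know of no earlier result that treats an unobserved stationary source of unknown law together with a merely measurable coefficient.

Roughness is the main difficulty. If $a$ is much smoother than $f$, the fine-scale amplitude of $u$ near $x$ is proportional to $1/a(x)$. For rough $a$, the fine scales of $u$ can instead be dominated by the oscillations of $a$. We overcome this in two ways. For the covariance, we use a one-sided estimate in which these oscillations have a favorable sign. For finitely many samples, we cancel them by a linear combination of the samples.

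Section 2 introduces the source-free functional and proves uniqueness. Section 3 treats the associated variational inequality and its stochastic approximation. Section 4 deals with finitely many samples, and Section 5 lists what remains open.

## 2 Identifiability from the Covariance

### 2.1 *Stationary Sources*

We write $G_a=L_a^{-1}:H^{-1}(D)\to H^1_0(D)$, $e_\xi(x)=e^{i\xi\cdot x}$, and $\hat\phi(\xi)=\int\phi\, e_{-\xi}\,dx$. The norm of $L^2(D)$ is $\|\cdot\|$. Real operators act on complex functions by linearity.

**Definition 1** A source $f\in L^2(\Omega,H^{-1}(D))$ is called:

1. **stationary** with spectral measure $\mu$, if $\mu$ is an even Borel measure on $\mathbb R^d$ with $\int(1+|\xi|)^{-2}d\mu<\infty$ and $\operatorname{Var}\langle f,\phi\rangle=\int|\hat\phi|^2d\mu$ for all real $\phi\in C_c^\infty(D)$;
2. **quasi-analytic**, if it is stationary and $\int\exp\big(c|\xi|/\log(e+|\xi|)\big)d\mu<\infty$ for some $c>0$;
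3. **of order** $s>0$, if it is stationary and, outside some ball, $\mu$ has a density lying between two positive multiples of $|\xi|^{2-d-2s}$.

A Matérn field of smoothness $s-1$ has order $s$. The mean of $f$ is unrestricted. If $u'$ and $u''$ are independent samples, then $(u'-u'')/\sqrt2$ is centered and has the covariance of $u$. We therefore assume from now on that sources are centered.

The variance formula extends by continuity to $\phi\in H_0^1(D)$, and by the evenness of $\mu$ to complex $\phi$. Summing over an orthonormal basis, we obtain

$$\mathbb E\|Tf\|_{\mathcal H}^2=\int\|Te_\xi\|_{\mathcal H}^2\,d\mu(\xi)\tag{2}$$

for every bounded linear map $T$ from $H^{-1}(D)$ to a separable Hilbert space $\mathcal H$.

We thus need the response of the medium to a plane wave. Set

$$\varepsilon_a(t)=t^{-1}+\inf_{\zeta\in H_0^1(D)}\big(\|\zeta-1/a\|+t^{-1}\|\nabla\zeta\|\big),\qquad\varepsilon_a(0)=\infty.$$

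By density, $\varepsilon_a(t)\to0$ as $t\to\infty$.

**Lemma 1** *There is a constant $C$, depending only on $D$ and the bounds of $a$, such that for $h\in L^\infty(D)$, $\phi\in H_0^1(D)$, and $|\xi|\ge1$,*

$$\Big|\int_Dh\,\nabla G_ae_\xi\cdot\nabla(\phi e_{-\xi})\,dx-\int_D\frac ha\,\phi\,dx\Big|\le C\|h\|_\infty\|\phi\|_{H^1}\,\varepsilon_a(|\xi|).$$

*Proof* The field $\sigma=i\xi e_\xi/|\xi|^2$ satisfies $-\nabla\cdot\sigma=e_\xi$. Hence $\nabla G_ae_\xi$ is the best approximation of $\sigma/a$ in $L^2(a\,dx)$ by gradients of functions in $H_0^1(D)$. Comparing with the gradient of $\zeta e_\xi/|\xi|^2$ gives

$$\|\nabla G_ae_\xi-\sigma/a\|\le C|\xi|^{-1}\varepsilon_a(|\xi|).$$

It remains to note that $\|\nabla(\phi e_{-\xi})\|\le2|\xi|\|\phi\|_{H^1}$ and $\sigma\cdot\nabla(\phi e_{-\xi})=\phi+i\xi\cdot\nabla\phi/|\xi|^2$. □

### 2.2 *An Equation Error Functional Without the Source*

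A **weight** is a continuous, nondecreasing, concave function $w$ on $[0,\infty)$ with $w(0)=0$ and $\int_1^\infty w(t)t^{-2}dt<\infty$. Every weight is subadditive, and $w(t)/t$ decreases to zero. We say that $w$ is **adapted** to $\mu$ if

$$\int e^{w(|\xi|)}\,d\mu(\xi)=\infty.$$

For example, the single weight $w(t)=\sqrt t$ is adapted to every $\mu$ that has an infinite moment. Given $w$, we set $W(t)=w(t)+(d+3)\log(1+t)$, which is again a weight.

**Lemma 2** *(i) A stationary source that is not quasi-analytic has an adapted weight.*

*(ii) For every weight there is $\chi\in C^1(\mathbb R^d)$, positive in $D$ and a $C^1$ limit of functions compactly supported in $D$, such that $\int\chi^2dx=1$ and $\int|\hat\chi(\eta)|e^{W(|\eta|)}d\eta<\infty$.*

*Proof* (i) For each $j\ge1$, there are arbitrarily large $t$ with $\mu(|\xi|\ge t)\ge\exp(-4^{-j}t/\log t)$. Otherwise, summing over unit shells would show that the source is quasi-analytic. Choose such a $t_j\ge e$ with $t_j/\log t_j\ge4^j$, and set

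$$w(t)=\sum_{j\ge1}2^{-j}\frac{\min\{t,t_j\}}{\log t_j}.$$

Then $\int_1^\infty w(t)t^{-2}dt\le2$, so $w$ is a weight. Moreover, $\int e^{w(|\xi|)}d\mu\ge\exp(2^j-1)$ for every $j$.

(ii) Ingham's theorem [16] states the following: if $\epsilon(t)$ decreases to zero and $\int_1^\infty\epsilon(t)t^{-1}dt<\infty$, then every interval supports a nonzero function whose Fourier transform is $O(e^{-|t|\epsilon(|t|)})$. Take $\epsilon(t)=2W(t)/t$ and form tensor products. This gives nonzero functions $\zeta$ with arbitrarily small supports and finite norm $\int|\hat\zeta|e^{W(|\eta|)}d\eta$.

This norm is translation invariant and dominates the $C^1$ norm. By subadditivity, it is also finite for $|\zeta|^2$. Choose countably many translates of such functions $|\zeta|^2$, supported in $D$, whose positivity sets cover $D$. Let $\chi$ be a normalized, norm-convergent sum of them with positive coefficients. □

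Fix $w$ and $\chi$. For $r\ge1$, $b\in L^2(D)$, and $z\in H^1(D)$, define

$$m_r(\eta)=e^{w(\min\{|\eta|,r\})}\big(1+|\eta|/r\big)^{-d-3},$$

$$J_r(b,z)=\frac1{(2\pi)^d}\int_{\mathbb R^d}m_r(\eta)\Big|\int_Db\,\nabla z\cdot\nabla(\chi e_{-\eta})\,dx\Big|^2d\eta,\qquad\mathbb J_r(b)=\mathbb E[J_r(b,u)].\tag{3}$$

The inner integral is the Fourier transform of $\chi L_bz$. Thus (3) is an EE functional [12, 13] from which the source has been deleted, measured in a norm that emphasizes high frequencies. The functional $\mathbb J_r$ is a convex quadratic that depends only on the covariance of $u$.

Let $\nu$ be the probability measure $(2\pi)^{-d}|\hat\chi|^2d\eta$, and set

$$\vartheta(\xi)=\int\exp\big|W(|\xi+\eta|)-W(|\xi|)\big|\,d\nu(\eta).$$

The exponent is at most $W(|\eta|)$, and by concavity it tends to zero as $|\xi|\to\infty$. Hence $\vartheta\ge1$ is bounded and tends to $1$ at infinity. Since $|\log m_r(\xi)-\log m_r(\xi')|\le|W(|\xi|)-W(|\xi'|)|$, we have

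$$\int m_r(\xi+\eta)^{\pm1}\,d\nu(\eta)\le\vartheta(\xi)\,m_r(\xi)^{\pm1}.\tag{4}$$

For $\mu\neq0$, we also set

$$S_r=\int m_r\,d\mu,\qquad\delta_r=\frac1{S_r}\int\big(\min\{1,\varepsilon_a(|\xi|)\}+\vartheta(\xi)-1\big)m_r(\xi)\,d\mu(\xi).$$

The following is the key estimate.

**Lemma 3** *Let $u$ solve (1) with a stationary source. Then $\mathbb J_r(a)\le\int\vartheta m_r\,d\mu$. If $w$ is adapted to $\mu$, then $S_r\to\infty$ and $\delta_r\to0$ as $r\to\infty$, and for all $b\in L_+^\infty(D)$,*

$$\mathbb J_r(a)\le S_r(1+\delta_r),\qquad\mathbb J_r(b)\ge S_r\Big[\Big(\int_D\chi^2\frac ba\,dx\Big)^2-C\delta_r\Big].\tag{5}$$

*Here $C$ depends only on $D$, $\chi$, $\|b\|_\infty$, and the bounds of $a$.*

*Proof* Let $T_\xi(\eta)=\int_Db\nabla G_ae_\xi\cdot\nabla(\chi e_{-\eta})\,dx$. By (2),

$$\mathbb J_r(b)=\int I(\xi)\,d\mu(\xi),\qquad I(\xi)=(2\pi)^{-d}\int m_r|T_\xi|^2\,d\eta.$$

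For $b=a$ we have $T_\xi(\eta)=\hat\chi(\eta-\xi)$, and (4) gives both upper bounds.

For general $b$, the function $T_\xi$ is the Fourier transform of an element of $H^{-1}(\mathbb R^d)$. Parseval's formula gives

$$\int_Db\nabla G_ae_\xi\cdot\nabla(\chi^2e_{-\xi})\,dx=(2\pi)^{-d}\int T_\xi(\eta)\,\overline{\hat\chi(\eta-\xi)}\,d\eta.$$

By the Cauchy–Schwarz inequality and (4), the squared modulus of the right side is at most $I(\xi)\vartheta(\xi)/m_r(\xi)$. By Lemma 1, the left side equals $\bar\rho+O(\varepsilon_a(|\xi|))$ for $|\xi|\ge1$, where $\bar\rho=\int\chi^2b/a$. Therefore

$$I(\xi)\ge m_r(\xi)\Big[\bar\rho^{\,2}-C\big(\min\{1,\varepsilon_a(|\xi|)\}+\vartheta(\xi)-1\big)\Big].$$

For $|\xi|<1$ this holds trivially once $C\ge\bar\rho^{\,2}$. Integration gives the lower bound.

Finally, $m_r$ increases to $e^{w(|\cdot|)}$, so $S_r\to\infty$. The probability measures $m_r\mu/S_r$ therefore give vanishing mass to each bounded set. Since $\delta_r$ is their integral of a bounded function that vanishes at infinity, $\delta_r\to0$. □

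### 2.3 *Uniqueness*

**Theorem 1** *Let $a,b\in L^\infty_+(D)$, and let $f,\tilde f$ be stationary sources with spectral measures $\mu,\tilde\mu$. Suppose that $G_af$ and $G_b\tilde f$ have the same covariance. Assume one of the following:*

*(A$_1$) The source $f$ is not quasi-analytic.*

*(A$_2$) The support of $\mu$ is unbounded or has positive Lebesgue measure, and $b/a$ is constant on some ball in $D$.*

*Then $b=ca$ almost everywhere in $D$ for a constant $c>0$, and $\tilde f$ has the covariance of $cf$.*

*Proof* Assume (A$_1$), and choose $w$ adapted to $\mu$. The two models define the same functional $\mathbb J_r$. Lemma 3 for the first model shows that $\mathbb J_r(b)\to\infty$. For the second model it gives $\mathbb J_r(b)\le(\sup\vartheta)\int e^{w(|\xi|)}d\tilde\mu$. Hence $w$ is also adapted to $\tilde\mu$.

We can now apply (5) to both models. With $\tilde S_r=\int m_r\,d\tilde\mu$, we get

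$$S_r\Big[\Big(\int\chi^2\frac ba\Big)^2-o(1)\Big]\le\tilde S_r(1+o(1)),\qquad\tilde S_r\Big[\Big(\int\chi^2\frac ab\Big)^2-o(1)\Big]\le S_r(1+o(1)).$$

Multiplying these inequalities eliminates both spectra and yields

$$\int_D\chi^2\frac ba\,dx\int_D\chi^2\frac ab\,dx\le1.$$

The Cauchy–Schwarz inequality gives the reverse bound, with equality only if $b/a$ is constant on $\{\chi>0\}=D$.

Now assume (A$_2$). By the first part and symmetry, we may suppose that both sources are quasi-analytic. For $n\ge1$ and $t=y\,n\log(e+n)$ with $y\ge1$, we have $t/\log(e+t)\ge ny/(2+2\log y)$. Consequently,

$$\Big(\int|\xi|^{2n}\,d(\mu+\tilde\mu)\Big)^{1/2}\le C^{n+1}\big(n\log(e+n)\big)^n.\tag{6}$$

Let $b=ca$ on the given ball, and put $h=b-ca$ and $u=G_af$. The source $L_bu$ has spectral measure $\tilde\mu$, and $L_hu=L_bu-cf$. Fix $Y\in L^2(\Omega)$. By the variance formula and $|\hat\phi|\le\|\phi\|_{L^1}$, the distribution $\mathbb E[Y L_hu]$ is a smooth function on $D$ whose derivatives of order $n$ obey a bound of the form (6). It vanishes on the ball.

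By the Denjoy–Carleman theorem [15, Section 1.3], a function on an interval with these derivative bounds is zero if it vanishes to infinite order at one point. Applying this along segments in the connected set $D$, we get $\mathbb E[YL_hu]=0$. Hence $L_hu=0$ almost surely.

By (2) and continuity, $L_hG_ae_\xi=0$ for all $\xi$ in the support of $\mu$. If the support has positive measure, this extends to all $\xi$ by analyticity. In either case it holds along a sequence $|\xi|\to\infty$. Lemma 1 then gives $\int h\phi/a=0$ for all $\phi\in H_0^1(D)$, so $h=0$.

The assertion on the sources follows by applying $L_b=cL_a$. □

By (6) and the same theorem, a quasi-analytic source cannot have a nonzero compactly supported covariance function.

*Remark 1* On the torus no window is needed, and quasi-analyticity plays no role. Let the sources have zero spatial average and uncorrelated Fourier coefficients with variances $\mu_\xi$ and $\tilde\mu_\xi$. Lemma 1 holds with the same proof. Keeping only the diagonal term in (2) gives $\tilde\mu_\xi\ge(\operatorname{avg}(b/a)+o(1))^2\mu_\xi$, and likewise with the models exchanged. Thus $b/a$ is constant as soon as infinitely many $\mu_\xi$ are nonzero.

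## 3 Stochastic Approximation for the Blind Inverse Problem

### 3.1 *Variational Inequality Formulation*

In this section, $f$ is stationary and $w$ is adapted to its spectral measure. We fix the free constant by requiring $\int\chi^2\log a\,dx=0$, and we assume that $0<k_0\le a\le k_1$ with known $k_0,k_1$. If the contrast of $a$ is at most $k$, one can take $k_0=1/k$ and $k_1=k$. The set

$$K=\Big\{b\in L^2(D):\ k_0\le b\le k_1,\ \int_D\chi^2\log b\,dx\ge0\Big\}$$

is bounded, closed, and convex, and it contains $a$. The logarithmic constraint plays the role of the log-determinant in Whittle's likelihood [21].

The gradient of (3) in $L^2(D)$ is

$$\nabla J_r(b,z)=2\nabla z\cdot\nabla(\chi p),\qquad\text{where }\hat p=m_r\,\widehat{\chi L_bz}.$$

Set $\beta(r)=r^{d+2}e^{w(r)}$. We have $|\widehat{\chi L_bz}(\eta)|\le C(1+|\eta|)\|b\|\|\nabla z\|$ and $\int m_r(1+|\eta|)^2d\eta\le C\beta(r)$. Therefore

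$$\|\nabla J_r(b,z)\|\le C\beta(r)\|b\|\|\nabla z\|^2.\tag{7}$$

In particular, $\mathbb J_r$ is continuous on $L^2(D)$ and attains its minimum on $K$. Its minimizers are the solutions of the monotone variational inequality: find $b_r\in K$ such that

$$\langle\nabla\mathbb J_r(b_r),b-b_r\rangle\ge0\quad\text{for all }b\in K.\tag{8}$$

**Theorem 2** *There are constants $c,C>0$, depending only on $D,\chi,k_0,k_1$, such that*

$$\mathbb J_r(b)-\mathbb J_r(a)\ge S_r\big(c\|\chi(b-a)\|^2-C\delta_r\big)\quad\text{for all }b\in K,\ r\ge1.\tag{9}$$

*Consequently, all solutions of (8) satisfy $\|\chi(b_r-a)\|^2\le(C/c)\delta_r$, and $b_r\to a$ in $L^2(D)$ as $r\to\infty$.*

*Proof* Put $\rho=b/a$. Since $\int\chi^2\log\rho\ge0$,

$$\int\chi^2\rho\,dx-1\ge\int\chi^2(\rho-1-\log\rho)\,dx\ge c\|\chi(b-a)\|^2.$$

Combining this with (5) proves (9). For a minimizer, the left side of (9) is nonpositive. Finally, for $b\in K$ and $t>0$,

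$$\|b-a\|^2\le t^{-2}\|\chi(b-a)\|^2+k_1^2\,|\{x\in D:\chi(x)<t\}|,\tag{10}$$

and the last term vanishes as $t\to0$. □

For coefficients of bounded variation, the estimate yields a rate and Hölder stability.

**Corollary 1** *Let $D$ be Lipschitz, $a\in BV(D)$, $f$ of order $s$, and $w(t)=2s\log(1+t)$. Then $\|\chi(b_r-a)\|\le Cr^{-1/4}$. If $(\tilde a,\tilde f,\tilde u)$ is a second normalized model satisfying the same assumptions, then*

$$\|\chi(a-\tilde a)\|^2\le C\Delta^{1/(1+2d+4s)},$$

*where $\Delta$ is the $L^1(D\times D)$ distance between the covariance kernels of $\nabla u$ and $\nabla\tilde u$. The constants depend on the models only through $k_0,k_1$, the BV norms, the constants and the ball in Definition 1(3), and the spectral masses of that ball.*

*Proof* Extended by zero, $1/a$ belongs to $BV(\mathbb R^d)\cap L^\infty$, so its $L^2$ modulus of continuity at scale $1/t$ is $O(t^{-1/2})$. Removing a boundary layer of width $2/t$ and mollifying at scale $1/t$ gives $\varepsilon_a(t)\le Ct^{-1/2}$ for $t\ge1$.

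For $|\xi|\ge1$, the integrand defining $\vartheta$ is at most $1+C|\eta|e^{W(|\eta|)}/|\xi|$, as one sees by treating $|\eta|\le|\xi|/2$ and $|\eta|>|\xi|/2$ separately. Since $|\eta||\hat\chi(\eta)|$ is bounded, $\vartheta(\xi)-1\le C/|\xi|$. Summing over dyadic shells now shows that $S_r$ is comparable to $r^2$ and that $\delta_r\le Cr^{-1/2}$. This proves the first claim.

On $K$, the functionals of the two models differ by at most $C\beta(r)\Delta$. Add (9) for the first model with $b=\tilde a$ to (9) for the second with $b=a$. We obtain

$$\|\chi(a-\tilde a)\|^2\le C(r^{-1/2}+r^{d+2s}\Delta).$$

Optimizing over $r\ge1$ finishes the proof, the case $\Delta>1$ being trivial. □

### 3.2 *The Iterative Scheme*

We use the projected scheme of [13] and let the frequency parameter grow along the iteration.

**Algorithm 1** Stochastic approximation without the source

1. Choose $a_1\in K$, step lengths $\alpha_n>0$, and frequencies $r_n\ge1$.
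2. Given $a_n$, take a new independent sample $z_n$ of $u$, and set

$$a_{n+1}=P_K\big[a_n-\alpha_n\nabla J_{r_n}(a_n,z_n)\big],$$

where $P_K$ is the projection onto $K$ in $L^2(D)$.

The operator changes with $n$ and is not strongly monotone, so [13, Theorem 1] does not apply. The estimate (9) takes the place of strong monotonicity.

**Theorem 3** *In the setting of this section, assume that $\mathbb E\|f\|_{H^{-1}}^4<\infty$ and*

$$r_n\to\infty,\qquad\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^2\beta(r_n)^2<\infty.$$

*Then $a_n\to a$ in $L^2(D)$, almost surely.*

For instance, one can take $\alpha_n=1/n$ and any $r_n\to\infty$ with $\beta(r_n)=O(n^{1/4})$.

*Proof* Let $V_n=\|a_n-a\|^2$, $g_n=\nabla J_{r_n}(a_n,z_n)$, and $\bar g_n=\nabla\mathbb J_{r_n}(a_n)$. Thus $\bar g_n$ is the conditional expectation of $g_n$ given $z_1,\dots,z_{n-1}$. The nonexpansiveness of $P_K$, convexity, and (9) give

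$$V_{n+1}\le V_n-\gamma_n\big(c\|\chi(a_n-a)\|^2-C\delta_{r_n}\big)+R_n,$$

where $\gamma_n=2\alpha_nS_{r_n}$ and $R_n=\alpha_n^2\|g_n\|^2-2\alpha_n\langle g_n-\bar g_n,a_n-a\rangle$. Note that $\sum\gamma_n=\infty$.

By (7), $\sum\alpha_n^2\mathbb E\|g_n\|^2<\infty$. Since $K$ is bounded, the convergence theorem for $L^2$-bounded martingales shows that $\sum R_n$ converges almost surely. Also, $|V_{n+1}-V_n|\le C\alpha_n\|g_n\|\to0$ almost surely.

Fix a realization with these two properties, and let $\epsilon>0$. By (10) and $\delta_{r_n}\to0$, there is $\epsilon'>0$ such that, for all large $n$,

$$V_n\ge\epsilon\quad\Longrightarrow\quad V_{n+1}\le V_n-\epsilon'\gamma_n+R_n.$$

Hence $V_n<\epsilon$ infinitely often. If $n$ is large and $V_n\ge\epsilon$, let $k<n$ be the last index with $V_k<\epsilon$. Then $k\to\infty$ with $n$, and

$$V_n\le V_{k+1}+\sum_{k<j<n}R_j\le\epsilon+o(1).$$

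Thus $\limsup V_n\le\epsilon$, and $\epsilon$ was arbitrary. □

## 4 Identification from Finitely Many Samples

### 4.1 *The Reconstruction*

Fix an integer $q>s$ and set $N=\binom{d+q}{d}$. Let $f_1,\dots,f_N$ be independent centered Gaussian sources with a common spectral measure of order $s$. Let $z_i\in H^1_{\rm loc}(D)$ be any solutions of $L_az_i=f_i$ in $D$, where $a\in L_+^\infty(D)$. No boundary condition is imposed. For $c\in\mathbb R^N$, write $z_c=\sum c_iz_i$.

Let $B$ be the unit ball, and let $\psi=\Delta^{q+d}\psi_0$ for a fixed real nonzero $\psi_0\in C_c^\infty(B)$. For $M\in\mathbb N$ and $j\in\{1,\dots,M\}^d$, define $\psi_j\in C_c^\infty(B)$ by $\psi_j(y)=\psi(2\sqrt d\,My-j)$. Set

$$E(v;x,\ell)=\|(\nabla v)(x+\ell\,\cdot)\|_{L^2(B)}.$$

Given $x\in D$ and a large integer $n$, we proceed in two steps.

1. Choose, measurably in $x$, a unit vector $c$ that minimizes $E(z_c;x,2^{-n})$. This is an $N\times N$ eigenvalue problem.
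2. Compute the local quadratic variation of this combination:

$$\Psi_{n,M}(x)=\Big(M^{-d}\sum_j\Big|\int_B(\nabla z_c)(x+2^{-n}y)\cdot\nabla\psi_j(y)\,dy\Big|^2\Big)^{1/2}.$$

These steps use only the samples and the integer $q$. We will show that $\Psi_{n,M}$ is asymptotically proportional to $1/a$. Quadratic variations are a standard tool for Gaussian fields [3, 17]. It is the first step that makes them usable for rough coefficients.

### 4.2 *Cancellation of the Coarse Scales*

Let $\mathcal P_k$ denote the polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$. Put $f^{x,\ell}(y)=\ell f(x+\ell y)$. The equation $L_av=f$ implies

$$\int_Ba(x+\ell y)(\nabla v)(x+\ell y)\cdot\nabla\phi(y)\,dy=\langle f^{x,\ell},\phi\rangle,\qquad\phi\in H_0^1(B).\tag{11}$$

Fix an open set $D'\Subset D$, an integer $n_1$ with $2^{-n_1}<\operatorname{dist}(D',\partial D)$, and $\lambda\in(\max\{q-1,s\},q)$. Define

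$$F(f;x,\ell)=\operatorname{dist}_{H^{-1}(B)}(f^{x,\ell},\mathcal P_{q-2}),\qquad H_n(x)=\sum_{k=n_1}^n2^{-(\lambda-s)(n-k)}\,2^{ks}\sum_{i=1}^NF(f_i;x,2^{-k}).$$

We use Meyers' estimate [19]. There are $p>2$ and $C$, depending only on $d$ and the bounds of $a$, such that $L_av=g$ in $B$ implies

$$\|\nabla v\|_{L^p(\frac12B)}\le C\big(\|\nabla v\|_{L^2(B)}+\|g\|_\infty\big).$$

Set $\operatorname{osc}(x,\ell)=\|a(x+\ell\,\cdot)-a(x)\|_{L^{2p/(p-2)}(B)}$. This quantity is bounded, and it tends to zero with $\ell$ at every Lebesgue point of $a$.

The next lemma is deterministic. Its proof combines Campanato's comparison method [8], a three-ball argument in the spirit of Simon [20], and a dimension count of the kind used in [10].

**Lemma 4** *There is a constant $C$, depending only on $d,q,\lambda$ and the bounds of $a$, such that at every Lebesgue point $x\in D'$ of $a$,*

$$2^{ns}\min_{|c|=1}E(z_c;x,2^{-n})\le CH_n(x)+o(1)\quad\text{as }n\to\infty.$$

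*Proof* We take $x=0$ and omit it from the notation.

*Step 1.* Let $L_av=f$ in $\ell B$. We construct $P=P_\ell v\in\mathcal P_q$, depending linearly on $v$, with $P(0)=0$ and

$$E(v-P;t\ell)\le Ct^qE(v;\ell)+Ct^{-d/2}\big(\operatorname{osc}(\ell)E(v;\ell)+F(f;\ell)\big),\qquad0<t\le\tfrac14.\tag{12}$$

By scaling, take $\ell=1$, and write $E=E(v;1)$ and $F=F(f;1)$. Let $g$ be the orthogonal projection of $f$ onto $\mathcal P_{q-2}$ in $H^{-1}(B)$. Then $\|g\|_{L^\infty(B)}+F\le CE$.

Split $v=v_1+v_2$, where $v_2\in H_0^1(B)$ solves $L_av_2=f-g$. We have $\|\nabla v_2\|_{L^2(B)}\le CF$, and Meyers' estimate gives $\|\nabla v_1\|_{L^p(\frac12B)}\le CE$. By Hölder's inequality,

$$\|(a-a(0))\nabla v\|_{L^2(\frac12B)}\le C(\operatorname{osc}(1)E+F).$$

Let $\tilde v\in v+H_0^1(\frac12B)$ solve $-a(0)\Delta\tilde v=g$. Then

$$-a(0)\Delta(v-\tilde v)=f-g+\nabla\cdot((a-a(0))\nabla v),$$

so $\|\nabla(v-\tilde v)\|_{L^2(\frac12B)}\le C(\operatorname{osc}(1)E+F)$. By interior estimates, the derivatives of $\tilde v$ of order $q+1$ are bounded by $CE$ on $\frac14B$. Hence the Taylor polynomial $P$ of $\tilde v-\tilde v(0)$ of degree $q$ at $0$ satisfies (12).

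*Step 2.* Since $\nabla P$ has degree at most $q-1$, we have $E(P;\theta\ell)\le C\theta^{1-q}E(P;\theta^2\ell)$. Applying (12) with $t=\theta\le\frac14$ and with $t=\theta^2$, we obtain

$$E(v;\theta\ell)\le C_1\theta^{1-q}E(v;\theta^2\ell)+\big(C_1\theta^q+C_\theta\operatorname{osc}(\ell)\big)E(v;\ell)+C_\theta F(f;\ell),\tag{13}$$

where $C_1$ does not depend on $\theta$. If $P_\ell v=0$, then (12) shows that the first term on the right can be omitted.

Fix a power of two $\theta\le\frac14$ with $C_1\theta^{\lambda+1-q}\le\frac14$ and $C_1\theta^{q-\lambda}\le\frac18$. Then fix $\ell_*\le2^{-n_1}$ such that $C_\theta\theta^{-\lambda}\operatorname{osc}(\ell)\le\frac18$ for all $\ell\le\ell_*$. Only $\ell_*$ depends on the point.

*Step 3.* For large $n$, write $2^{-n}=\theta^k\ell_0$ with $k\ge1$ and $\theta\ell_*<\ell_0\le\ell_*$. Put $\ell_j=\theta^j\ell_0$. The polynomials in $\mathcal P_q$ that vanish at $0$ form a space of dimension $N-1$. Hence there is a unit vector $c$ with $P_{\ell_{k-1}}z_c=0$.

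Set $y_j=\ell_j^{-\lambda}E(z_c;\ell_j)$ for $0\le j\le k$, and set $y_{k+1}=0$. By (13),

$$y_j\le\tfrac14(y_{j-1}+y_{j+1})+C\ell_{j-1}^{-\lambda}\sum_iF(f_i;\ell_{j-1}),\qquad1\le j\le k.$$

Summing over $j$ and absorbing gives

$$y_k\le\tfrac12y_0+2C\sum_{j<k}\ell_j^{-\lambda}\sum_iF(f_i;\ell_j).$$

Multiply by $\ell_k^{\lambda-s}$. The numbers $\ell_j$ are distinct powers of two, and $y_0$ is bounded independently of $n$ and $c$. The claim follows. □

### 4.3 *Almost Sure Convergence*

Put $X_{ij}(x)=\langle f_i^{x,2^{-n}},\psi_j\rangle$. By stationarity, its variance $\kappa_{n,M}$ does not depend on $i$, $j$, or $x$. Define

$$Z_{n,M}(x)=\max_{|c|=1}\Big|\Big(\frac1{\kappa_{n,M}M^d}\sum_j\Big|\sum_ic_iX_{ij}(x)\Big|^2\Big)^{1/2}-1\Big|.$$

Taking the maximum allows $c$ to depend on the data.

**Lemma 5** *For each $M$ there is $c_M>0$ with $\kappa_{n,M}\ge c_M2^{-2ns}$ for large $n$. Moreover, there is a constant $C$ such that, almost surely,*

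$$\sup_n\|H_n\|_{L^2(D')}<\infty,\qquad\limsup_{n\to\infty}\|Z_{n,M}\|_{L^2(D')}\le CM^{-d/2}\quad\text{for all }M.$$

*Proof* Write $\ell=2^{-n}$, and let $B_0$ be a ball centered at the origin outside which the bounds of Definition 1(3) hold.

*Step 1.* Let $T$ be a bounded linear map from $H^{-1}(B)$ to a separable Hilbert space $\mathcal H$ that vanishes on $\mathcal P_{q-2}$. Taylor's formula and $\|e_\eta\|_{H^{-1}(B)}\le C/|\eta|$ give

$$\|Te_\eta\|_{\mathcal H}\le C\min\{|\eta|^{q-1},|\eta|^{-1}\}.$$

The field $Y_n(x)=\ell^{-s}Tf_i^{x,\ell}$ is a Gaussian element of $L^2(D',\mathcal H)$. By (2) and $0<s<q$,

$$\mathbb E\|Y_n(x)\|_{\mathcal H}^2=\ell^{2-2s}\int\|Te_{\ell\xi}\|_{\mathcal H}^2\,d\mu\le C\ell^{2q-2s}+C\int\min\{|\eta|^{2q},1\}|\eta|^{-d-2s}d\eta\le C.$$

For $\Phi\in L^2(D',\mathcal H)$, extended by zero, (2) also gives

$$\operatorname{Var}\int_{D'}\langle Y_n,\Phi\rangle\,dx\le\ell^{2-2s}\int\|Te_{\ell\xi}\|_{\mathcal H}^2\|\hat\Phi(\xi)\|_{\mathcal H}^2\,d\mu\le C\ell^\tau\|\Phi\|^2_{L^2(D',\mathcal H)},$$

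where $\tau=\min\{d,2q-2s\}$. On $B_0$ we have bounded $\hat\Phi$ by the $L^1$ norm of $\Phi$. Outside $B_0$ we have used Plancherel's theorem and the bound $\ell^{2-2s}\|Te_{\ell\xi}\|_{\mathcal H}^2|\xi|^{2-d-2s}\le C\ell^\tau$.

The Gaussian Poincaré inequality [5] states that an $L$-Lipschitz function of a Gaussian element of a separable Hilbert space has variance at most $L^2$ times the norm of the covariance operator. Since $\sum2^{-n\tau}<\infty$, it follows that

$$\Lambda_n(Y_n)-\mathbb E\Lambda_n(Y_n)\to0\quad\text{almost surely}\tag{14}$$

for any sequence of uniformly Lipschitz functions $\Lambda_n$. The same holds for the $N$ independent fields taken jointly.

Take for $T$ the orthogonal projection onto $\mathcal P_{q-2}^\perp$, and for $\Lambda_n$ the norm. Then $2^{ns}\|F(f_i;\cdot,2^{-n})\|_{L^2(D')}$ is almost surely bounded. This proves the bound on $H_n$.

*Step 2.* Fix $M$, put $R=2\sqrt dM$ and $A=\ell^{2s}R^{2-2s-2d}$, and let $\Sigma$ be the covariance matrix of $(X_{ij}(x))_j$. For a real vector $t=(t_j)$,

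$$t^\top\Sigma t=\ell^2R^{-2d}\int|\hat\psi(\ell\xi/R)|^2\Big|\sum_jt_je^{-i\ell j\cdot\xi/R}\Big|^2d\mu(\xi).$$

The contribution of $B_0$ is $o(A)|t|^2$ as $n\to\infty$. Up to constant factors independent of $n$ and $M$, the remainder equals

$$A\int_{\mathbb R^d\setminus(\ell/R)B_0}|\hat\psi(\eta)|^2|\eta|^{2-d-2s}\Big|\sum_jt_je^{-ij\cdot\eta}\Big|^2d\eta.$$

The function $|\hat\psi|^2|\eta|^{2-d-2s}$ is bounded and decays rapidly, so its $2\pi$-periodization is bounded. Thus, for large $n$, the operator norm of $\Sigma$ is at most $CA$, while $\kappa_{n,M}\ge cA$. Here $c$ and $C$ do not depend on $M$.

The matrix $\Gamma_{ii'}=M^{-d}\sum_jX_{ij}X_{i'j}$ has mean $\kappa_{n,M}I$. By independence and Gaussianity, each entry has variance at most $2M^{-2d}\operatorname{tr}\Sigma^2\le CM^{-d}A^2$. Since $|\sqrt y-1|\le|y-1|$ for $y\ge0$, we get $\mathbb EZ_{n,M}(x)^2\le CM^{-d}$ for large $n$.

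Finally, take $T=(\langle\cdot,\psi_j\rangle)_j$ in Step 1. Because $\kappa_{n,M}\ge c_M\ell^{2s}$, the norm $\|Z_{n,M}\|_{L^2(D')}$ is a Lipschitz function of the corresponding fields, uniformly for large $n$. Now (14) completes the proof. □

**Theorem 4** *In the setting of Section 4.1, for every $D'\Subset D$ there is a constant $C$ such that, almost surely, for all $M$,*

$$\limsup_{n\to\infty}\int_{D'}\int_{D'}\min\Big\{1,\Big|\frac{\Psi_{n,M}(x')}{\Psi_{n,M}(x)}-\frac{a(x)}{a(x')}\Big|\Big\}\,dx\,dx'\le CM^{-d/2}.\tag{15}$$

*The integrand is taken to be $1$ where $\Psi_{n,M}(x)=0$. In particular, $z_1,\dots,z_N$ almost surely determine $a$ up to a constant factor, by a rule that does not depend on $a$, on the law of the sources, or on the boundary values.*

*Proof* Let $c$ be the minimizing vector at $x$. Apply (11) with $v=z_c$ and $\phi=\psi_j$, and replace $a(x+2^{-n}y)$ by $a(x)$. The resulting error is at most $C_M\operatorname{osc}(x,2^{-n})E(z_c;x,2^{-n})$. Set $U_n=a\Psi_{n,M}/\sqrt{\kappa_{n,M}}-1$. Lemmas 4 and 5 give, for almost every $x\in D'$,

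$$|U_n(x)|\le Z_{n,M}(x)+C_M\operatorname{osc}(x,2^{-n})\big(H_n(x)+o(1)\big).$$

By dominated convergence, $\operatorname{osc}(\cdot,2^{-n})\to0$ in $L^2(D')$. Its product with $H_n$ therefore tends to zero in $L^1(D')$. Another use of dominated convergence, for the pointwise $o(1)$ term, yields

$$\limsup_{n\to\infty}\int_{D'}\min\{1,|U_n|\}\,dx\le CM^{-d/2}.$$

The unknown variance cancels in the quotient:

$$\frac{\Psi_{n,M}(x')}{\Psi_{n,M}(x)}=\frac{a(x)}{a(x')}\cdot\frac{1+U_n(x')}{1+U_n(x)}.$$

Hence the integrand in (15) is at most $C(\min\{1,|U_n(x)|\}+\min\{1,|U_n(x')|\})$, which proves (15).

Let $M\to\infty$. By the triangle inequality, at most one function of $(x,x')$, up to null sets, can take the place of $a(x)/a(x')$ in (15). Exhausting $D$ by countably many sets $D'$ proves the last assertion. □

*Remark 2* An unknown common mean of the sources costs one more sample. Indeed, $N$ orthonormal contrasts of $N+1$ independent Gaussian sources are independent and centered, and they have the original covariance.

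*Remark 3* In the setting of Theorem 4, one sample does not suffice in general. Let $D=(0,1)$. Let $Q$ and $\tilde Q$ be primitives of two independent Gaussian Matérn sources with the same law, each shifted to have minimum $1$, and let $z'=Q\tilde Q$. Conditionally on $\tilde Q$, the function $z$ is a sample for the coefficient $1/\tilde Q$. Conditionally on $Q$, it is a sample for the coefficient $1/Q$. These coefficients are almost surely not proportional, so no measurable rule recovers both.

## 5 Concluding Remarks

We have shown that, under the stated spectral conditions, stationarity of the source can replace both its observation and the knowledge of its law. No regularity of the coefficient is needed, and the convex formulation that makes stochastic approximation possible is retained.

Several questions are not settled here. For quasi-analytic sources on a bounded domain, we do not know whether the condition on a ball in (A$_2$) can be removed. We do not claim that the number of samples in Theorem 4 or the exponents in Corollary 1 are optimal. The coefficient is scalar and deterministic, and the samples are exact. Measurement noise, discretization, and the numerical performance of Algorithm 1 remain to be studied.
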